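\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\one}{\mathbf 1}
\newcommand{\intQ}{\int_Q}
\newcommand{\iO}{\int_\Omega}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Per}{Per}

\begin{document}

\title{Optimal lockdowns in a reaction-diffusion epidemic model:
a bang-bang principle under state constraints\\
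and a sharp threshold for partial restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the optimal reduction of the transmission rates in the SEIRS
reaction-diffusion model of Colli, Gilardi, Marinoschi and Rocca, whose diffusion
coefficients may be distinct and merely measurable in space and time. Restrictions have a
positive linear price. Pointwise thresholds, which a total lockdown is assumed to meet
strictly, may be imposed on the infected at all times and on the exposed plus infected
at the final time. We prove that at every local minimizer the transmission rate of the
infected is bang-bang, and that the rate of the exposed can take intermediate values only where
$s\ge\max\{\kappa_s/\kappa_e,\kappa_e/\kappa_s\}\,e$. Here $s,e$ are the susceptible and
exposed densities and $\kappa_s,\kappa_e$ their diffusion coefficients. The factor cannot be improved.
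We then exhibit homogeneous problems in which holding the infection at capacity is the unique
optimal policy of the ODE model, while every optimal policy of the spatial model is strictly
cheaper and nonuniform. Finally, when the thresholds are penalized instead of imposed,
we show that, away from the final time, optimality implies the measure bound on the
switching function that is usually postulated for bang-bang controls.
\end{abstract}

\section{Introduction}

For well-mixed epidemic models, the form of an optimal lockdown is known in several cases
(see, e.g., \cite{AFG,BL,FG,MSW}). In particular, if restrictions have a linear price and the number of
infected must stay below a hospital capacity, the optimal SIR policy typically contains a phase of
\emph{partial} restrictions that hold the infection exactly at capacity \cite{AFG,MSW}.
Less is known when the population moves in space. A reaction-diffusion model for COVID-19
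was proposed in \cite{Vig}, a variant was analyzed in \cite{ACGRR}, and control problems
were studied in \cite{CGMR,CGM}. The last two papers give optimal controls and first-order conditions.
For a linear price, however, such conditions do not decide whether partial restrictions are ever optimal.

We answer this question for the state system of \cite{CGMR}, namely
\begin{align}
 &\partial_t s-\dv(\kappa_s\nabla s)=-F+\gamma r, \label{eqs}\\
 &\partial_t e-\dv(\kappa_e\nabla e)=F-(\sigma+\phi_e)e, \label{eqe}\\
 &\partial_t i-\dv(\kappa_i\nabla i)=\sigma e-\phi_r i, \label{eqi}\\
 &\partial_t r-\dv(\kappa_r\nabla r)=\phi_r i+\phi_e e-\gamma r, \label{eqr}\\
 &F=u_i\,s\,i+u_e\,s\,e \label{eqF}
\end{align}
in $Q:=\Omega\times(0,T)$, with no-flux boundary conditions and given initial data.
The components of $y=(s,e,i,r)$ are the densities of susceptible, exposed, infected and
recovered individuals, and $F$ is the incidence. The controls are the transmission rates
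$u_i(x,t)$ and $u_e(x,t)$. They range between $0$ and the unrestricted rates $\beta_i$ and $\beta_e$.
The classical SEIRS model is the case $\beta_e=0$.

The aim stated in \cite{CGMR} is to bring $e+i$ below a threshold $\Lambda$ at time $T$. The cost used there
penalizes the excess over $\Lambda$ and the $L^2$ norm of the transmission rates. It puts no price on
restrictions, and its only minimizer is the total lockdown $u_i=u_e=0$ (Remark~\ref{trivial}).
We therefore charge for the \emph{reduction} of the rates. We also impose the threshold exactly and add a
capacity $\Theta$. Thus we minimize
\begin{equation}\label{cost}
 \J(u):=\intQ\bigl(\pi_i(\beta_i-u_i)+\pi_e(\beta_e-u_e)\bigr)+\Phi(y)
\end{equation}
subject to
\begin{equation}\label{constr}
 i\le\Theta\quad\hbox{in }Q,\qquad (e+i)(T)\le\Lambda\quad\hbox{in }\Omega.
\end{equation}
Here $\pi_i,\pi_e$ are positive prices and $\Phi$ is a health cost, which need not be monotone or convex.
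We assume that the total lockdown satisfies \eqref{constr} strictly.

Our main result, Theorem~\ref{main}, states that every local minimizer satisfies
\begin{equation}\label{intromain}
 u_i\in\{0,\beta_i\}\ \hbox{ a.e.},\qquad
 s\ge\max\Bigl\{\frac{\kappa_s}{\kappa_e},\frac{\kappa_e}{\kappa_s}\Bigr\}\,e
 \ \hbox{ a.e.\ on }\{0<u_e<\beta_e\}.
\end{equation}
Neither the cost nor any multiplier appears in \eqref{intromain}. The factor in the second condition
is optimal (Theorem~\ref{sharp}). The first condition implies that no control with a singular or boundary arc on which
$0<u_i<\beta_i$ remains optimal when one passes from the ODE to the spatial model. We give homogeneous problems in which the ODE optimum is such
an arc, so that all optimal controls break the spatial symmetry, whatever the diffusion
coefficients (Theorem~\ref{break}). In the absence of state constraints, for integral costs and $\beta_i$ bounded away from zero, we also prove that
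the switching function $\Psi$ of $u_i$ satisfies $|\{|\Psi|\le\eps\}|\le C\eps$ away from $t=T$.
For $C^1$ diffusion coefficients and a Lipschitz price, the lockdown region then has finite perimeter at almost every
time (Theorem~\ref{switch}).

The closest earlier results concern scalar equations with a bilinear control and a monotone objective.
Mazari, Nadin and Privat \cite{MNP} proved the bang-bang property in an elliptic problem by testing the second
variation with rapidly oscillating perturbations, an idea on which we also rely.
Parabolic versions are due to Mazari-Fouquer \cite{M1,M2}, and a pointwise second-order condition for
additive controls is given in \cite{MN}. These works have the Laplacian as diffusion operator and no pointwise state constraints.
Optimality conditions under state constraints are available for controls depending on time only \cite{ABK}
and for reaction-diffusion systems \cite{CCM}, but we know of no analogue of \eqref{intromain}.
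The measure bound on $\Psi$ is a standard \emph{hypothesis} in the second-order and numerical analysis of bang-bang
controls (see \cite{CWW}). In elliptic problems, the use of minimality to control the switching set goes back to
\cite{MW}; it is developed for bilinear control in \cite{FMP}.
Sheffield \cite{Sh} showed that oscillation in time is advantageous in a low-prevalence SEIR system of ODEs.
Our mechanism is different, since it comes from the local depletion of susceptibles.
Pattern formation in infinite-horizon control was studied by linearization in~\cite{BX}.

The main difficulty is that an oscillation of $u_i$ at spatial scale $\eps$ gains only $\eps^2$, while
infinitely many state constraints may be active. Its effect on $i$ must therefore be $o(\eps^2)$
\emph{uniformly}, although both the coefficients and the support of the perturbation are only measurable.
We achieve this by choosing the amplitudes of many small wave packets so that the linearized state vanishes on a
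finite net. The De Giorgi--Nash estimate turns this into uniform bounds of order $\eps^2$ for $s,e$ and $\eps^4$ for~$i$.

Section~2 contains the assumptions and the statements. Section~3 deals with the state system and constructs
the perturbations. The results on the control problem are proved in Section~4.

\section{Statement of the problem and results}

Let $\Omega\subset\R^d$, $d\le3$, be a smooth bounded connected open set. We put
\[
 H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad
 \W:=H^1(0,T;V^*)\cap L^2(0,T;V)\hookrightarrow C^0([0,T];H).
\]
We write $\|\cdot\|$ for the norm of $H$, and $\|\cdot\|_p$ for the $L^p$ norm of a function on its domain.
For $v\in\W$, the equation $L_\kappa v=f$ means that
\[
 \langle\partial_tv,\varphi\rangle+\iO\kappa\nabla v\cdot\nabla\varphi=\iO f\varphi
 \quad\hbox{a.e.\ in $(0,T)$, for all $\varphi\in V$}.
\]
Its solution with $v(0)=0$ is denoted by $L_\kappa^{-1}f$. We abbreviate $L_s:=L_{\kappa_s}$, and so on.
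On the state system we assume that
\begin{align}
 &\kappa_s,\kappa_e,\kappa_i,\kappa_r:Q\to[\kappa_*,\kappa^*]\subset(0,\infty)\ \hbox{ are measurable},\label{hk}\\
 &\sigma,\phi_e,\phi_r\in(0,\infty),\qquad 0\le\gamma\in L^\infty(0,T),\\
 &y(0)=(s_0,e_0,i_0,r_0)\in L^\infty(\Omega)^4\ \hbox{ is nonnegative},\quad s_0\not\equiv0,\quad e_0\not\equiv0.
\end{align}
By \cite[Sect.~2]{CGMR}, for every nonnegative $u=(u_i,u_e)\in L^\infty(Q)^2$, problem
\eqref{eqs}--\eqref{eqF} has a unique nonnegative solution $y\in(\W\cap L^\infty(Q))^4$, the \emph{state} of $u$.
On bounded sets of controls the states are uniformly bounded, and $u\mapsto y$ is Lipschitz from $L^2(Q)^2$ to
$C^0([0,T];H)^4$. States are continuous on $\overline\Omega\times(0,T]$ by Lemma~\ref{linear} below.
We denote by $y^0=(s^0,e^0,i^0,r^0)$ the state of $u=0$.

On the control problem we assume that
\begin{align}
 &\beta_j,\pi_j\in L^\infty(Q),\quad \beta_j\ge0,\quad \pi_j\ge\pi_*>0\quad(j=i,e),
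 \qquad \Theta,\Lambda\in(0,+\infty],\\
 &i^0<\Theta\ \hbox{ on }\overline\Omega\times(0,T],\qquad (e^0+i^0)(T)<\Lambda\ \hbox{ on }\overline\Omega,\label{slater}\\
 &\Phi(y)=\intQ\ell(x,t,y)+\Phi_0\bigl(i,y(T)\bigr).\label{hPhi}
\end{align}
Here $\ell$ is measurable in $(x,t)$ and $C^1$ in $y$. For $y$ in bounded sets, $\ell$ and its $y$-gradient $D\ell$
are bounded and $D\ell$ is Lipschitz in $y$, uniformly in $(x,t)$. The functional
$\Phi_0:L^\infty(Q)\times C^0(\overline\Omega)^4\to\R$ is only required to be Lipschitz on bounded sets;
the epidemic peak $\|i\|_\infty$ is an example. By Remark~\ref{trivial}, the nonstrict form of \eqref{slater} is necessary for
\eqref{constr} to be attainable. Assumptions \eqref{hk}--\eqref{hPhi} are in force throughout. We set
\[
 \Uad:=\{u\in L^\infty(Q)^2:\ 0\le u_j\le\beta_j\ (j=i,e)\hbox{ and the state of $u$ satisfies \eqref{constr}}\}
\]
and consider the problem
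\begin{equation}\label{P}
 \hbox{minimize $\J$ over $\Uad$}.
\end{equation}
Unless otherwise stated, local minimizers are meant in the $L^\infty$ topology, which gives the weakest notion.
We define the mobility ratio
\[
 m(x,t):=\max\{\kappa_s/\kappa_e,\ \kappa_e/\kappa_s\}(x,t)\ge1.
\]

\begin{theorem}\label{main}
Problem \eqref{P} has a solution. If $u^*$ is any local minimizer and $y^*$ is its state, then
\begin{align}
 &u_i^*\in\{0,\beta_i\}\quad\hbox{a.e.\ in }Q,\label{bang}\\
 &s^*\ge m\,e^*\quad\hbox{a.e.\ on }\{0<u_e^*<\beta_e\}.\label{thresh}
\end{align}
\end{theorem}

In the SEIR case this rules out any phase at capacity.

\begin{corollary}\label{contact}
Let $\gamma=0$ and $\beta_e=0$, let $\beta_i$ be constant, and let the diffusion coefficients belong to $C^1(\overline Q)$.
Then $\{i^*=\Theta\}$ is a null subset of $Q$ for every local minimizer.
\end{corollary}

In the next two theorems, $\gamma$ is a positive constant and the initial datum is an \emph{endemic equilibrium}.
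By this we mean a constant vector $\bar y=(\bar s,\bar e,\bar\imath,\bar r)$ with positive entries such that
\begin{equation}\label{equil}
 \sigma\bar e=\phi_r\bar\imath,\qquad \gamma\bar r=(\sigma+\phi_e)\bar e=:\bar F .
\end{equation}
The values $\bar s,\bar e>0$ are arbitrary, and the diffusion coefficients are only subject to \eqref{hk}.

\begin{theorem}\label{sharp}
Assume $y(0)=\bar y$, \eqref{equil} and $\bar s>\|m\|_\infty\,\bar e$. Let $\bar u:=\bar F/(\bar s\bar e)$,
let $\beta_e>\bar u$ be constant, and let $\beta_i=0$, $\pi_e=1$, $\Theta=\Lambda=+\infty$.
Then there is a convex quadratic health cost $\Phi$ for which the partial restriction $u_e\equiv\bar u$
is the unique solution of \eqref{P}.
\end{theorem}

So, for constant $\kappa_s$ and $\kappa_e$, this policy is optimal for some health cost if $\bar s>m\bar e$.
By Theorem~\ref{main}, it is not even locally optimal for any health cost of the form \eqref{hPhi} if $\bar s<m\bar e$.

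\begin{theorem}\label{break}
Assume $y(0)=\bar y$ and \eqref{equil}. Let $\bar u:=\bar F/(\bar s\bar\imath)$ and
\[
 \beta_i=\bar u+\theta,\quad\beta_e=0,\quad\pi_i=1,\quad\Phi=0,\quad\Theta=\bar\imath,\quad\Lambda=\bar e+\bar\imath .
\]
There is $\theta_0>0$, independent of $\Omega$ and of the diffusion coefficients, such that the following holds for every constant
$\theta\in(0,\theta_0]$. The control $u_i\equiv\bar u$ is the unique minimizer of $\J$ among the elements of $\Uad$ that
do not depend on $x$, but it is not a local minimizer of \eqref{P}. Hence every solution of \eqref{P}
is strictly cheaper and depends on~$x$.
\end{theorem}

Our last result concerns penalized thresholds. We assume that
\begin{equation}\label{soft}
 \Theta=\Lambda=+\infty,\qquad\beta_i\ge\beta_*>0,\qquad \Phi_0=\iO\ell_T(x,y(T)),
\end{equation}
where $\ell_T$ has the same regularity as $\ell$. This covers the terminal penalty of \cite{CGMR}.
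Given $u^*$ and its state $y^*$, let $A\in L^\infty(Q)^{4\times4}$ be the Jacobian with respect to $y$, at $(y^*,u^*)$, of the
right-hand sides of \eqref{eqs}--\eqref{eqr} with $F$ given by \eqref{eqF}. The adjoint state
$\mathbf p=(p,q,w,z)\in(\W\cap L^\infty(Q))^4$ is the weak solution, with no-flux conditions, of
\begin{equation}\label{adj}
 -\partial_t\mathbf p_l-\dv(\kappa_l\nabla\mathbf p_l)=\bigl(A^{\top}\mathbf p+D\ell(\cdot,y^*)\bigr)_l,
 \qquad\mathbf p(T)=D\ell_T(\cdot,y^*(T)),
\end{equation}
for $l=s,e,i,r$. The switching function is $\Psi:=s^*i^*(q-p)-\pi_i$.

\begin{theorem}\label{switch}
Assume \eqref{soft}, and let $u^*$ be a local minimizer in the $L^1$ topology (for instance, a solution of \eqref{P}).
Then $u_i^*=\beta_i\one_{\{\Psi<0\}}$ a.e., and for every $T'<T$ there is $C$ such that
\begin{equation}\label{struct}
 \bigl|\{(x,t)\in\Omega\times(0,T'):\ |\Psi(x,t)|\le\eps\}\bigr|\le C\eps\quad\hbox{for all }\eps>0.
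\end{equation}
If, in addition, the diffusion coefficients belong to $C^1(\overline Q)$ and $\pi_i$ is Lipschitz, then the lockdown
region $\{\Psi>0\}$ is open in $Q$ and
\begin{equation}\label{per}
 \int_\tau^{T-\tau}\Per\bigl(\{\Psi(\cdot,t)>0\};\Omega\bigr)\,dt<\infty\quad\hbox{for every }\tau\in(0,T/2).
\end{equation}
\end{theorem}

Below, $C$ denotes positive constants that may change from line to line. They may depend on the data and on
objects that have been fixed, but not on the small parameters of the argument at hand.
The same applies to the symbol $O(\cdot)$.

\section{The state system}

We first collect some linear estimates and describe the state in terms of the incidence.
Then we construct oscillating sources for the linearized system.

\subsection{Linear estimates and the incidence formulation}

For $X=(x,t)\in\overline Q$ we set $D_R(X):=(B_R(x)\cap\overline\Omega)\times(t-R^2,t]$.

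\begin{lemma}\label{linear}
There are $\alpha\in(0,1)$, $R_0>0$ and $C_0\ge1$, depending only on $\Omega,\kappa_*,\kappa^*$, with the following property.
Let $\kappa$ be as in \eqref{hk}, and let $v\in\W$ satisfy $L_\kappa v=f\in L^\infty(Q)$ and $v(0)\in L^\infty(\Omega)$.

\noindent{\rm(a)} $\|v(t)\|_\infty\le\|v(0)\|_\infty+\int_0^t\|f(\tau)\|_\infty\,d\tau$, and $v\ge0$ if $v(0),f\ge0$.

\noindent{\rm(b)} $v$ is continuous on $\overline\Omega\times(0,T]$. For $0<h\le R\le R_0$ and $R^2\le t$,
\begin{equation}\label{DG}
 \osc_{D_h(X)}v\le C_0\,(h/R)^\alpha\Bigl(\|v\|_{L^\infty(D_R(X))}+R^2\|f\|_{L^\infty(D_R(X))}\Bigr).
\end{equation}
If $v(0)=0$ and $v,f$ are extended by zero to $t<0$, the condition $R^2\le t$ can be dropped.

\noindent{\rm(c)} If $v\ge0$, $v(0)\not\equiv0$ and $f\ge-Cv$, then $v>0$ on $\overline\Omega\times(0,T]$.
\end{lemma}

These facts are classical. Part (a) is the maximum principle, (b) is the De Giorgi--Nash estimate
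\cite[Ch.~III, \S10]{LSU}, and (c) follows by comparison from the Harnack inequality \cite{Moser}.
The no-flux boundary is reduced to the interior case by flattening and even reflection.

Part (c) applies to $s$ and $e$. By \eqref{eqi} we then have $i(t)\not\equiv0$ for all $t>0$, and (c) applies to $i$
from any positive time on. Hence every state satisfies
\begin{equation}\label{pos}
 \inf_{\Omega\times[t_1,T]}\min\{s,e,i\}>0\quad\hbox{for every }t_1>0.
\end{equation}

If $F\in L^\infty(Q)$ is regarded as a datum, \eqref{eqs}--\eqref{eqr} is a linear system, which can be solved in
the order $e,i,r,s$. We write its solution as
\begin{equation}\label{flux}
 y=y^0+\K F .
\end{equation}
The operator $\K$ is linear and continuous for the $L^2$ norms. By the maximum principle,
\begin{equation}\label{Kprop}
 \|(\K F)(t)\|_\infty\le C\int_0^t\|F(\tau)\|_\infty\,d\tau,\qquad
 (\K F)_e,\ (\K F)_i\ge0\ \hbox{ if }F\ge0 .
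\end{equation}
By \eqref{Kprop} and the Gronwall lemma, for a given $u\ge0$ there is only one bounded solution of \eqref{flux} and \eqref{eqF}.
So any such solution is the state of $u$.

\begin{remark}\label{trivial}
By \eqref{Kprop}, every state satisfies $e\ge e^0$ and $i\ge i^0$. In particular, $u=0$ is the unique minimizer of the functional
$\frac12\|((e+i)(T)-\Lambda)^+\|^2+\frac12\|u\|_2^2$ of \cite{CGMR}.
\end{remark}

We call a finite set $\mathcal N\subset\overline Q$ an \emph{$h$-net} if it meets $D_h(X)$ for every $X\in\overline Q$.
For $h\le1$ there are $h$-nets with at most $Ch^{-d-2}$ points. The next lemma is a version, for rough parabolic equations, of
the estimates for functions with scattered zeros used in approximation theory (see \cite{NWW}).
It gives two powers of $h$, although $v$ is only H\"older continuous.

\begin{lemma}\label{net}
Let $v=L_\kappa^{-1}f$ with $f\in L^\infty(Q)$. If $h$ is small and $v$ vanishes on an $h$-net, then
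$\|v\|_\infty\le Ch^2\|f\|_\infty$. The constant and the smallness condition depend only on $\Omega,\kappa_*,\kappa^*$.
\end{lemma}

\begin{proof}
Let $M:=(2C_0)^{1/\alpha}$ and $h\le R_0/M$. Since $v$ has a zero in $D_h(X)$, estimate \eqref{DG} with $R=Mh$ gives
$|v(X)|\le\frac12(\|v\|_\infty+M^2h^2\|f\|_\infty)$. Take the supremum over $X$.
\end{proof}

\subsection{Oscillating sources}

The construction does not depend on the epidemic model, so we present it for a general system.
Let $\kappa_1,\dots,\kappa_n$ be as in \eqref{hk}, $A\in L^\infty(Q)^{n\times n}$ and $b\in\R^n$. For $g\in L^\infty(Q)$, let
$Y[g]$ be the solution of
\begin{equation}\label{linsys}
 L_{\kappa_l}Y_l=(AY)_l+b_l\,g\quad(l=1,\dots,n),\qquad Y(0)=0.
\end{equation}
By Picard iteration and Lemma~\ref{linear}, it exists and is continuous on $\overline Q$. For $\omega\in\R$ we put
\[
 \mu_\omega(\kappa):=\frac{\kappa}{\kappa^2+\omega^2}.
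\]

\begin{proposition}\label{osc}
Let $S\subset Q$ be compact with $|S|>0$. Let $W\in L^\infty(Q)^n$, $\omega\in\R$ and $\delta>0$ satisfy
\begin{equation}\label{symbol}
 \sum_{l=1}^nW_l\,b_l\,\mu_\omega(\kappa_l)\ge\delta\quad\hbox{a.e.\ on }S .
\end{equation}
Then, for every small $\eps>0$, there is $g$ with $|g|\le\one_S$ such that $Y=Y[g]$ satisfies
\begin{align}
 &\|Y\|_\infty\le C\eps^2,\qquad \|Y(T)\|_\infty\le C\eps^{2+\alpha},\qquad
 \|Y_l\|_\infty\le C\eps^4\ \hbox{ if }b_l=0,\label{small}\\
 &\intQ g\,W\cdot Y\ge\eps^2/C.\label{gain}
\end{align}
\end{proposition}

\begin{proof}
We use a large parameter $k$, which is fixed at the end. Until then, the constants are independent of $k$ and $\eps$,
and $o(\cdot)$ refers to $\eps\to0$ with $k$ fixed.

\step{A wave packet}
Fix $\chi\in C_c^\infty((0,1)^{d+1})$ with $0\le\chi\le1/2$ and $\chi\not\equiv0$.
With $\vartheta:=kx_1+\omega k^2t$ and a constant $\bar\kappa\in[\kappa_*,\kappa^*]$, set
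\[
 Z:=\frac{\chi\sin\vartheta}{k},\qquad
 Z_{\bar\kappa}:=\frac{\chi}{k^3}\,\frac{\bar\kappa\sin\vartheta-\omega\cos\vartheta}{\bar\kappa^2+\omega^2}.
\]
Write $\partial_1:=\partial/\partial x_1$. Differentiation gives
\begin{equation}\label{packet}
 (\partial_t-\bar\kappa\Delta)Z_{\bar\kappa}=Z+R_{\bar\kappa},\qquad
 R_{\bar\kappa}\in C_c^\infty((0,1)^{d+1}),\quad|R_{\bar\kappa}|\le Ck^{-2},
\end{equation}
as well as $|\nabla\partial_1Z_{\bar\kappa}|\le C$ and
\[
 \partial_1Z=\chi\cos\vartheta+O(k^{-1}),\qquad
 \partial_1Z_{\bar\kappa}=\frac{\chi}{k^2}\,\frac{\bar\kappa\cos\vartheta+\omega\sin\vartheta}{\bar\kappa^2+\omega^2}+O(k^{-3}).
\]
Thus $|\partial_1Z|\le1$ for large $k$. The integrals of $\chi^2\cos2\vartheta$ and $\chi^2\sin2\vartheta$ are $O(k^{-1})$, so
\begin{equation}\label{corr}
 \int_{(0,1)^{d+1}}\partial_1Z\,\partial_1Z_{\bar\kappa}
 =\frac{\|\chi\|_2^2}{2k^2}\,\mu_\omega(\bar\kappa)+O(k^{-3}).
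\end{equation}

\step{Choice of the amplitudes}
Divide $\R^{d+1}$ into the cells $P=(x_P,t_P)+(0,\eps)^d\times(0,\eps^2)$ of the grid $\eps\mathbb Z^d\times\eps^2\mathbb Z$.
For a bounded function $\varphi$ on $Q$, extended by zero, let $[\varphi]$ be the function equal on each cell to the average of $\varphi$ there.
Then $[\varphi]\to\varphi$ in $L^1\cap L^2$ as $\eps\to0$.
We retain the cells with $|P\cap S|>|P|/2$ and call $U$ their union. For small $\eps$ we have $\overline U\subset Q$, and
\[
 |U\triangle S|\le2\,\|\one_S-[\one_S]\|_1=o(1).
\]
So the number of retained cells is $N=(|S|+o(1))\eps^{-d-2}$.
For a function $f$ supported in the unit cube, put $f^P(x,t):=f((x-x_P)/\eps,(t-t_P)/\eps^2)$.
Given $(a_P)\in[-1,1]^N$, define
\[
 \mathcal Z:=\eps\sum_Pa_PZ^P,\qquad
 \tilde g:=\partial_1\mathcal Z=\sum_Pa_P(\partial_1Z)^P,\qquad g:=\one_S\,\tilde g .
\]
Then $|g|\le\one_S$, $|\mathcal Z|\le\eps/k$ and $\|g-\tilde g\|_1=o(1)$.

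Let $h=M\eps$, with $M$ independent of $k$ and $\eps$ and so large that there is an $h$-net $\mathcal N$ with
$n\,\#\mathcal N\le N/2$. The requirement that $Y[g]=0$ on $\mathcal N$ consists of at most $N/2$ homogeneous linear equations for
$(a_P)$. It defines a nonempty compact polytope in $[-1,1]^N$. As in the rounding argument of Beck and Fiala \cite{BF}, we
choose a vertex. At most $N/2$ of its coordinates lie in $(-1,1)$, since otherwise the equations would have a nonzero
solution supported on these coordinates, along which we could move in both directions.
Hence $a:=\sum_Pa_P\one_P$ satisfies
\begin{equation}\label{many}
 \int_Sa^2\ge|S|/2-o(1).
\end{equation}

\step{Uniform estimates}
Lemma~\ref{net} gives $\|Y_l\|_\infty\le C\eps^2(\|Y\|_\infty+|b_l|)$ for each $l$. For small $\eps$ this yields
the first bound in \eqref{small}, and then the third. Next, fix $R\le\min\{R_0,T^{1/2}\}$ such that $S\subset\{t<T-R^2\}$.
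Since $g=0$ in $D_R(x,T)$ and $Y$ has a zero in $D_h(x,T)$, estimate \eqref{DG} gives
$|Y(x,T)|\le Ch^\alpha\|Y\|_\infty$. This is the second bound.

\step{Approximation of the solution}
Fix $l$, write $\kappa=\kappa_l$, and let $\kappa_P$ be the average of $\kappa$ on $P$. The functions
\[
 \tilde v:=b_l\,\eps^2\sum_Pa_P(\partial_1Z_{\kappa_P})^P,\qquad
 \tilde R:=b_l\,\eps\sum_Pa_P(R_{\kappa_P})^P
\]
are smooth and compactly supported in the open cells. They satisfy $|\tilde v|\le C\eps^2$, $|\nabla\tilde v|\le C\eps$ and
$|\tilde R|\le C\eps k^{-2}$. By \eqref{packet}, $\partial_t\tilde v-\dv([\kappa]\nabla\tilde v)=b_l\tilde g+\partial_1\tilde R$.
So $v:=Y_l-\tilde v$ vanishes at $t=0$ and solves, in the weak sense,
\[
 L_\kappa v=\bigl((AY)_l+b_l(g-\tilde g)\bigr)-\partial_1\tilde R+\dv\bigl((\kappa-[\kappa])\nabla\tilde v\bigr).
\]
The first bracket is $o(1)$ in $L^1(Q)$, and $\|v\|_\infty\le C\eps^2$ by \eqref{small}. Testing by $v$, we find
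$\kappa_*\|\nabla v\|_2^2\le o(\eps^2)+(C\eps k^{-2}+o(\eps))\|\nabla v\|_2$, whence
\begin{equation}\label{err}
 \|\nabla v\|_2\le C\eps k^{-2}+o(\eps).
\end{equation}

\step{Conclusion}
Since $\|gW_l-\tilde g[W_l]\|_1=o(1)$ and $\|Y_l\|_\infty\le C\eps^2$, we have
\[
 \intQ gW_lY_l=\intQ\tilde g\,[W_l]\,\tilde v+\intQ\tilde g\,[W_l]\,v+o(\eps^2).
\]
Now $\tilde g[W_l]=\partial_1(\mathcal Z[W_l])$, because $\mathcal Z$ vanishes near the boundaries of the cells. By an integration by
parts and \eqref{err}, the last integral is at most $C\eps^2k^{-3}+o(\eps^2)$ in absolute value.
We compute the other one cell by cell with \eqref{corr}, and obtain
\[
 \intQ gW_lY_l=\frac{\eps^2\|\chi\|_2^2}{2k^2}\int_Ua^2\,[W_l]\,b_l\,\mu_\omega([\kappa_l])+O(\eps^2k^{-3})+o(\eps^2).
\]
Replacing $U,[W_l],[\kappa_l]$ by $S,W_l,\kappa_l$ changes the right-hand side by $o(\eps^2)$.
We sum over $l$ and use \eqref{symbol} and \eqref{many} to get
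\[
 \intQ g\,W\cdot Y\ge\frac{\eps^2}{k^2}\Bigl(\frac{\delta\,|S|\,\|\chi\|_2^2}{4}-\frac Ck\Bigr)+o(\eps^2).
\]
Fixing $k$ large gives \eqref{gain}.
\end{proof}

\section{The control problem}

From now on, $b:=(-1,1,0,0)$, $G_i(y):=si$ and $G_e(y):=se$, so that $F=u_iG_i(y)+u_eG_e(y)$.
The components of a variation $Y$ of the state are denoted by $(\xi,\eta,\iota,\rho)$.

\subsection{Existence and restoration of the constraints}

The set $\Uad$ contains $0$. Take a minimizing sequence $u_n$, with states $y_n$ and incidences $F_n$.
All of these are uniformly bounded, so by \eqref{DG} the functions $y_n-y^0=\K F_n$ are equicontinuous on $\overline Q$.
Along a subsequence, $u_n\to u$ weakly star and $y_n\to y$ uniformly. Then
$F_n\to F:=u_iG_i(y)+u_eG_e(y)$ weakly star and $y=y^0+\K F$. Hence $y$ is the state of $u$, $u\in\Uad$, and
$\J(u_n)\to\J(u)$. This proves the first assertion of Theorem~\ref{main}.

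We now show that a small violation of the constraints can be repaired by a proportionally small change of the control.
This replaces the use of multipliers.

\begin{lemma}\label{restore}
Let $u^*\in\Uad$ have state $y^*$, and let $t_0\in(0,T)$. There are $\nu_0,C>0$ with the following property.
Suppose that $0<\nu\le\nu_0$, that $u=u^*$ for $t<t_0$, and that $u$ and its state $y$ satisfy
\[
 0\le u_j\le(1+\nu)\beta_j,\qquad\|y-y^*\|_\infty\le\nu_0,\qquad i\le\Theta+\nu,\qquad(e+i)(T)\le\Lambda+\nu .
\]
Then there is $\hat u\in\Uad$, with state $\hat y$, such that $\|\hat u-u\|_\infty+\|\hat y-y\|_\infty\le C\nu$.
\end{lemma}

\begin{proof}
Let $F^*$ and $F$ be the incidences of $u^*$ and $u$. By \eqref{slater} and \eqref{Kprop}, we can fix $\delta>0$ and
$t_1\in(0,t_0)$ such that $y^1:=y^0+\K(F^*\one_{\{t<t_1\}})$ satisfies
\[
 i^1\le\Theta-\delta\ \hbox{ for }t\ge t_0,\qquad(e^1+i^1)(T)\le\Lambda-\delta .
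\]
Note that $y=y^1+\K(F\one_{\{t>t_1\}})$. If $\nu_0$ is small, then $F\le C$ and, by \eqref{pos} for $y^*$, we have
$s,e,i\ge c_1$ for $t\ge t_1$, with $c_1>0$ independent of $u$. Put
\[
 \theta:=\nu\max\{2,1/\delta\},\qquad\psi(t):=\theta\exp(\lambda t)\one_{\{t>t_1\}},\qquad\hat y:=y-\K(\psi F).
\]
By \eqref{Kprop}, $|\hat y-y|\le C\psi/\lambda$. We fix $\lambda>0$ so large that $|\hat y-y|\le c_1\psi/4$, and then reduce
$\nu_0$ so that $\psi\le1$. For $t>t_1$ it follows that
\[
 1-\psi/2\le G_j(\hat y)/G_j(y)\le1+\psi .
\]
Define $\hat u_j:=(1-\psi)u_jG_j(y)/G_j(\hat y)$ for $t>t_1$, and $\hat u_j:=u_j$ for $t<t_1$.
Then $\sum_j\hat u_jG_j(\hat y)=(1-\psi)F$, so $\hat y$ is the state of $\hat u\ge0$. For $t>t_1$,
\[
 (1-2\psi)u_j\le\hat u_j\le(1-\psi/2)u_j\le(1-\nu)(1+\nu)\beta_j\le\beta_j .
\]
This gives the bounds on the control and the required estimate.

It remains to check \eqref{constr}. For $t\le t_0$ we have $\hat\imath\le i=i^*\le\Theta$ by \eqref{Kprop}.
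Since $\psi\ge\theta\one_{\{t>t_1\}}$, \eqref{Kprop} also gives
$\hat\imath\le(1-\theta)i+\theta i^1$ and $\hat e\le(1-\theta)e+\theta e^1$.
Hence $\hat\imath\le\Theta+\nu-\theta\delta\le\Theta$ for $t\ge t_0$, and in the same way $(\hat e+\hat\imath)(T)\le\Lambda$.
\end{proof}

\subsection{A pointwise second-order condition}

Theorem~\ref{main} is a consequence of the following family of conditions of Legendre--Clebsch type.
The parameter $\omega$ is the ratio of the time frequency of a perturbation to the square of its space frequency.

\begin{proposition}\label{LC}
Let $u^*$ be a local minimizer with state $y^*$, and let $j\in\{i,e\}$ and $\omega\in\R$. Then
\begin{equation}\label{LCineq}
 \Gamma_j(\omega):=\sum_{l\in\{s,e,i,r\}}b_l\,\frac{\partial_lG_j(y^*)}{G_j(y^*)}\,\mu_\omega(\kappa_l)\ge0
 \quad\hbox{a.e.\ on }\{0<u_j^*<\beta_j\}.
\end{equation}
\end{proposition}

\begin{proof}
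Suppose not. Then there are $\delta,t_0>0$ and a compact set $S\subset\Omega\times(t_0,T)$ of positive measure on which
$\delta\le u_j^*\le\beta_j-\delta$ and $\Gamma_j(\omega)\le-\delta$.
By \eqref{pos}, $G_i(y^*)$ and $G_e(y^*)$ are bounded away from zero for $t\ge t_0$.
Let $A$ be the Jacobian introduced before \eqref{adj}, and set
\[
 W:=-\one_S\,\pi_j\,DG_j(y^*)/G_j(y^*)^2 .
\]
On $S$, the left-hand side of \eqref{symbol} equals $-\pi_j\Gamma_j(\omega)/G_j(y^*)$, which has a positive lower bound.
So Proposition~\ref{osc} applies. We multiply the source it provides by a small number $a_0>0$, independent of $\eps$,
and call the result $g$. Then $|g|\le a_0\one_S$, and $Y=Y[g]$ satisfies \eqref{small} and \eqref{gain} with constants depending on $a_0$.
In particular, $\|\iota\|_\infty\le C\eps^4$. Moreover, $Y=0$ for $t\le t_0$.

Put $g_j:=g$, and let $g_l:=0$ for the other index $l\in\{i,e\}$. System \eqref{linsys} reads
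\[
 Y=\K\sum_{l\in\{i,e\}}\bigl(u_l^*\,DG_l(y^*)\cdot Y+g_l\bigr).
\]
Therefore $y^\pm:=y^*\pm Y$ solve \eqref{flux} and \eqref{eqF} \emph{exactly}, for the controls that equal $u^*$ when $t<t_0$ and are
given for $t>t_0$ by
\begin{equation}\label{upm}
 u_l^\pm:=\frac{u_l^*\bigl(G_l(y^*)\pm DG_l(y^*)\cdot Y\bigr)\pm g_l}{G_l(y^\pm)}
 =u_l^*\bigl(1+O(\eps^4)\bigr)\pm\frac{g_l}{G_l(y^\pm)} .
\end{equation}
We fix $a_0$ so small that, for small $\eps$, the last term is less in absolute value than $\delta/2$ and than half the radius of local
optimality of $u^*$. Then $0\le u_l^\pm\le(1+C\eps^4)\beta_l$, and by \eqref{small} Lemma~\ref{restore} applies to $u^\pm$ with $\nu=C\eps^{2+\alpha}$.
For small $\eps$ the restored controls lie in the neighborhood where $u^*$ is optimal, so
\begin{equation}\label{almost}
 \J(u^*)\le\J(\hat u^\pm)\le\J(u^\pm)+C\eps^{2+\alpha}.
\end{equation}
On the other hand, by \eqref{hPhi} and \eqref{small},
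\[
 \Phi(y^+)+\Phi(y^-)-2\Phi(y^*)\le C\bigl(\|Y\|_\infty^2+\|\iota\|_\infty+\|Y(T)\|_\infty\bigr)\le C\eps^{2+\alpha}.
\]
Together with \eqref{upm} and \eqref{gain}, this gives
\begin{align*}
 \J(u^+)+\J(u^-)-2\J(u^*)
 &\le-\int_S\pi_j\,g\Bigl(\frac1{G_j(y^+)}-\frac1{G_j(y^-)}\Bigr)+C\eps^{2+\alpha}\\
 &\le-2\intQ g\,W\cdot Y+C\eps^{2+\alpha}\le-\eps^2/C+C\eps^{2+\alpha}.
\end{align*}
For small $\eps$ this contradicts \eqref{almost}.
\end{proof}

\step{Conclusion of the proof of Theorem~\ref{main}}
We have
\[
 \Gamma_i(\omega)=-\frac{\mu_\omega(\kappa_s)}{s^*}<0,\qquad
 \Gamma_e(\omega)=\frac{\mu_\omega(\kappa_e)}{e^*}-\frac{\mu_\omega(\kappa_s)}{s^*}.
\]
The first formula shows that $\{0<u_i^*<\beta_i\}$ is a null set, which is \eqref{bang}. The second shows that,
a.e.\ on $\{0<u_e^*<\beta_e\}$,
\[
 \frac{s^*}{e^*}\ge\frac{\kappa_s(\kappa_e^2+\omega^2)}{\kappa_e(\kappa_s^2+\omega^2)}\quad\hbox{for all integers }\omega .
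\]
Taking $\omega=0$ and $\omega\to\infty$ gives \eqref{thresh}.\qed

\begin{remark}
Suppose that $\beta_i,\beta_e$ are positive constants and that a single control $u\in[0,1]$ acts on both rates, so that $F=uG(y)$ with
$G(y)=s(\beta_ii+\beta_ee)$. The proofs of Lemma~\ref{restore} and Proposition~\ref{LC} hold word for word with this one function in place of $G_i$ and $G_e$.
They give $\beta_es^*\ge m(\beta_ii^*+\beta_ee^*)$ a.e.\ on $\{0<u^*<1\}$.
\end{remark}

\step{Proof of Corollary~\ref{contact}}
With $C^1$ coefficients, the components of $y^*$ belong to $W^{2,1}_{2,\rm loc}(Q)$. For such a function $v$, the derivatives
$\partial_tv$, $\nabla v$ and $D^2v$ vanish a.e.\ on each level set, and so does $L_\kappa v$.
The following statements hold a.e.\ on $\{i^*=\Theta\}$. By \eqref{eqi}, $e^*=\phi_r\Theta/\sigma$.
By \eqref{eqe}, the incidence $F^*$ equals the positive constant $(\sigma+\phi_e)\phi_r\Theta/\sigma$.
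By \eqref{bang}, $u_i^*=\beta_i$, so $s^*=F^*/(\beta_i\Theta)$ is constant as well.
But then \eqref{eqs} gives $F^*=0$. Hence the set is null.\qed

\subsection{Sharpness of the threshold}

We prove Theorem~\ref{sharp}. Let $0\le u_e\le\beta_e$, and put $Y:=y-\bar y$, $g:=F-\bar F$ and
$\mathcal R:=\|Y\|_2^2+\|Y(T)\|^2$. By comparison, $s$ and $e$ lie between two positive constants independent of $u_e$.
Expanding $u_e=F/(se)$, we obtain
\begin{equation}\label{expand}
 \bar s\bar e\,(u_e-\bar u)=g-\bar F\Bigl(\frac\xi{\bar s}+\frac\eta{\bar e}\Bigr)
 -g\Bigl(\frac\xi{\bar s}+\frac\eta{\bar e}\Bigr)+O(|Y|^2).
\end{equation}
We also have $Y(0)=0$ and
\begin{equation}\label{xieta}
 L_s\xi=-g+\gamma\rho,\qquad L_e\eta=g-(\sigma+\phi_e)\eta .
\end{equation}
So the first two terms on the right of \eqref{expand} integrate to $\bar s\bar e\,\Phi_1(Y)$, where
\[
 \Phi_1(Y):=\frac1{\bar s\bar e}\Bigl(\iO\eta(T)+(\sigma+\phi_e)\intQ\eta-\bar F\intQ\Bigl(\frac\xi{\bar s}+\frac\eta{\bar e}\Bigr)\Bigr).
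\]
Let $X_s,X_e\ge0$ be defined by $X_s^2:=\intQ\kappa_s|\nabla\xi|^2$ and $X_e^2:=\intQ\kappa_e|\nabla\eta|^2$. Testing \eqref{xieta} by $\xi$ and $\eta$ gives
\[
 -\intQ g\xi=X_s^2+O(\mathcal R),\qquad\intQ g\eta=X_e^2+O(\mathcal R).
\]
Next, we test the sum of the two equations by $\xi+\eta$. With $\bar m:=\|m\|_\infty$ we have
$\kappa_s+\kappa_e\le(\bar m^{1/2}+\bar m^{-1/2})(\kappa_s\kappa_e)^{1/2}$, and therefore
\[
 (X_s-\bar m^{1/2}X_e)(X_s-\bar m^{-1/2}X_e)
 \le X_s^2+X_e^2+\intQ(\kappa_s+\kappa_e)\nabla\xi\cdot\nabla\eta\le C\mathcal R .
\]
Thus $X_s\le\bar m^{1/2}X_e+C\mathcal R^{1/2}$. Since $\bar m<\bar s/\bar e$, the Young inequality yields
$X_s^2/\bar s\le X_e^2/\bar e+C\mathcal R$. Integrating \eqref{expand}, we conclude that
\[
 \intQ(u_e-\bar u)\le\Phi_1(Y)+C_1\mathcal R
\]
with $C_1>0$ independent of $u_e$. Choose $\Phi(y):=\Phi_1(Y)+(C_1+1)\mathcal R$, which is of the form \eqref{hPhi}.
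Then $\J(0,u_e)-\J(0,\bar u)\ge\mathcal R$. Finally, $\mathcal R=0$ forces $g=0$ by \eqref{xieta}, and so $u_e=\bar u$.\qed

\subsection{Comparison with the well-mixed model}

We prove Theorem~\ref{break}. Condition \eqref{slater} holds, since $e^0<\bar e$ and $i^0<\bar\imath$ for $t>0$.
As $0<\bar u<\beta_i$, Theorem~\ref{main} shows that $\bar u$ is not a local minimizer.
So we only need to prove that it is the unique minimizer among controls $u_i=u(t)$.
For these, the state solves the ODE system, and all the constants below are independent of $\Omega$ and of the diffusion coefficients.

Let $u$ be admissible and no more expensive than $\bar u$, that is, $\int_0^T(u-\bar u)\ge0$.
Since $u-\bar u\le\theta$, we have $\int_0^T|u-\bar u|\le2T\theta$. Hence $Y:=y-\bar y$ satisfies $|Y|\le C\theta$, and
$g:=F-\bar F\le C\theta$. The constraints give $\iota\le0$, and the numbers
\[
 N_1:=-\int_0^T\iota,\qquad N_2:=-\iota(T),\qquad N_3:=-(\eta+\iota)(T)
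\]
are nonnegative. Let $N$ be their sum, and put $a:=\sigma+\phi_e$. The ODE system yields
\begin{equation}\label{ode}
 \sigma\eta=\iota'+\phi_r\iota,\qquad
 \sigma F=i''+(a+\phi_r)i'+a\phi_ri,\qquad \xi=-(\eta+\iota+\rho).
\end{equation}

\step{Quadratic terms}
By \eqref{ode}, $|\iota'|\le C\theta$ and $\iota''\le C\theta$. Thus
$\int_0^T|\iota'|^2=\iota(T)\iota'(T)+\int_0^T|\iota|\,\iota''\le C\theta N$.
Using \eqref{ode} and $\rho'+\gamma\rho=\phi_r\iota+\phi_e\eta$, we deduce that
\[
 \int_0^T|Y|^2+|Y(T)|^2\le C\theta N .
\]
Moreover, $u-\bar u=g/(\bar s\bar\imath)+O(|Y|)=-\xi'/(\bar s\bar\imath)+O(|Y|)$. It follows that
$\int_0^T(u-\bar u)\xi=O(\theta N)$.

\step{Linear terms}
For every $t$ we have $\sigma\int_0^t\eta=\iota(t)+\phi_r\int_0^t\iota\le0$. So $R(t):=\int_0^t\rho$ satisfies
$R'+\gamma R\le0$, whence $R\le0$. By \eqref{ode}, $\int_0^T\xi\ge N_1$.
Next, we divide the second identity in \eqref{ode} by $i$ and integrate; a similar computation underlies \cite{Sh}.
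Since $i'(0)=0$ and $\sigma\bar u\bar s=a\phi_r$, we get
\begin{align*}
 \sigma\int_0^T(us-\bar u\bar s)
 &=\frac{\iota'(T)}{i(T)}+(a+\phi_r)\log\frac{i(T)}{\bar\imath}+\int_0^T\Bigl(\frac{\iota'}{i}\Bigr)^2\\
 &=\frac{\sigma\eta(T)+a\,\iota(T)}{\bar\imath}+O(\theta N)
 =-\frac{\phi_eN_2+\sigma N_3}{\bar\imath}+O(\theta N).
\end{align*}

\step{Conclusion}
As $\bar s(u-\bar u)=(us-\bar u\bar s)-\bar u\xi-(u-\bar u)\xi$, we obtain
\[
 0\le\bar s\int_0^T(u-\bar u)\le-\bar uN_1-\frac{\phi_eN_2+\sigma N_3}{\sigma\bar\imath}+C\theta N .
\]
For small $\theta$ this forces $N=0$. Then $Y=0$ and $u=\bar u$.\qed

\subsection{The switching set}

To prove Theorem~\ref{switch} we use concentrated perturbations of one sign instead of oscillating ones.
By a \emph{cylinder of size $R$} we mean a set $\{(x,t)\in Q:\ |x-x_0|<R,\ |t-t_0|<R^{3/2}\}$.

\begin{lemma}\label{conc}
For every $\delta\in(0,1)$ there is $R_\delta>0$ with the following property. Let $g\in L^\infty(Q)$ be nonnegative and vanish outside a
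cylinder of size $R\le R_\delta$. Put $v_s:=L_s^{-1}g$, $v_e:=L_e^{-1}g$ and $\E:=\intQ g\,v_s$. Then
\begin{equation}\label{concest}
 \|g\|_1+\|v_s\|_2+\|v_e\|_2\le\delta\,\E^{1/2},\qquad
 \intQ g\psi\le C\,\E^{1/2}\|\psi\|_\W\quad\hbox{for all }\psi\in\W,
\end{equation}
where $C$ is independent of $\delta$.
\end{lemma}

\begin{proof}
We have $\E=\frac12\|v_s(T)\|^2+\intQ\kappa_s|\nabla v_s|^2$. The functions $v_s(t)$ and $v_e(t)$ are nonnegative and have
integral at most $\|g\|_1$. By the Poincar\'e inequality, $\|v_s\|_{L^2(0,T;V)}\le C(\E^{1/2}+\|g\|_1)$. Hence
\[
 \intQ g\psi=\iO v_s(T)\psi(T)-\int_0^T\langle\partial_t\psi,v_s\rangle+\intQ\kappa_s\nabla v_s\cdot\nabla\psi
 \le C(\E^{1/2}+\|g\|_1)\|\psi\|_\W .
\]
Take $\psi=\zeta((x-x_0)/R,(t-t_0)/R^{3/2})$, where $\zeta$ is a fixed smooth cut-off function and $\psi=1$ on the cylinder.
Since $L^{6/5}(\Omega)\hookrightarrow V^*$, for $R\le1$ we have
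\[
 \|\psi\|_\W^2\le C\bigl(R^{d-1/2}+R^{5d/3-3/2}\bigr)\le CR^{1/6}.
\]
So $\|g\|_1\le CR^{1/12}\E^{1/2}$ for small $R$, and the second estimate in \eqref{concest} follows.

Testing the difference of the equations for $v_e$ and $v_s$ by $v_e-v_s$, we find
$\intQ(\kappa_e\nabla v_e-\kappa_s\nabla v_s)\cdot\nabla(v_e-v_s)\le0$. Thus $\|\nabla v_e\|_2\le C\|\nabla v_s\|_2\le C\E^{1/2}$.
Finally, for every $\delta'>0$ the compactness inequality $\|v\|\le\delta'\|\nabla v\|+C_{\delta'}\|v\|_1$ holds on $V$. It gives
$\|v_s\|_2+\|v_e\|_2\le C(\delta'+C_{\delta'}R^{1/12})\E^{1/2}$. We choose first $\delta'$ and then $R_\delta$.
\end{proof}

\step{Expansion of the cost}
Let $u=(u_i^*+h,u_e^*)\in\Uad$ have state $y$, and put $Y:=y-y^*$. All states are uniformly bounded, so
\begin{equation}\label{diffeq}
 L_lY_l=(AY)_l+b_l\bigl(h\,s^*i^*+h\,(i^*\xi+s^*\iota)+O(|Y|^2)\bigr),\qquad Y(0)=0 .
\end{equation}
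We test \eqref{diffeq} by $\mathbf p$ and \eqref{adj} by $Y$. Since $b\cdot\mathbf p=q-p$, a Taylor expansion of $\ell$ and $\ell_T$ gives
\begin{equation}\label{Jexp}
 \J(u)-\J(u^*)=\intQ\Psi h+\intQ(q-p)\,h\,(i^*\xi+s^*\iota)+O\bigl(\|Y\|_2^2+\|Y(T)\|^2\bigr).
\end{equation}
The last two terms are $O(\|h\|_2^2)$. Scaling $h$ to zero, we get $\intQ\Psi h\ge0$ for all admissible $h$. Hence
$u_i^*=0$ a.e.\ on $\{\Psi>0\}$ and $u_i^*=\beta_i$ a.e.\ on $\{\Psi<0\}$.

\step{The measure bound}
It suffices to consider $\eps\le\pi_*/2$. Let $T'':=(T+T')/2$. Let $\mathcal C\subset\{t<T''\}$ be a cylinder of size
$R\le R_\delta$, where $\delta$ is still to be chosen, and set
\begin{align*}
 &E_+:=\mathcal C\cap\{|\Psi|\le\eps\}\cap\{u_i^*\le\beta_i/2\},\\
 &E_-:=\mathcal C\cap\{|\Psi|\le\eps\}\cap\{u_i^*>\beta_i/2\}.
\end{align*}
For either sign, $h:=\pm\frac{\beta_*}2\one_{E_\pm}$ is admissible. If $R$ is small, then $\|h\|_1$ is small and $\J(u)\ge\J(u^*)$.
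On $E_\pm$ we have $s^*i^*(q-p)\ge\pi_*/2$. As the three factors are bounded, each of them lies in $[1/C,C]$ there.
Here and below, $C$ is independent of $\delta$, $R$ and $\eps$.

We apply Lemma~\ref{conc} to $g:=|h|s^*i^*$. By \eqref{diffeq}, the function $\tilde Y:=Y\mp(-v_s,v_e,0,0)$ vanishes at $t=0$ and satisfies
\[
 |L_l\tilde Y_l|\le C_2|Y|\le C_2\bigl(|\tilde Y|+v_s+v_e\bigr).
\]
The energy estimate and the Gronwall lemma give $\|\tilde Y\|_{C^0([0,T];H)}\le C\delta\E^{1/2}$.
For $t\ge T''$ the norms $\|v_s(t)\|$ and $\|v_e(t)\|$ are nonincreasing, so
$\|v_s(T)\|+\|v_e(T)\|\le C(\|v_s\|_2+\|v_e\|_2)$. Therefore
\[
 \|Y\|_2+\|Y(T)\|\le C\delta\,\E^{1/2}.
\]
By comparison, $|\tilde Y_l|\le\psi_l:=L_l^{-1}(C_2|Y|)$, and $\|\psi_l\|_\W\le C\|Y\|_2\le C\delta\E^{1/2}$. On $E_\pm$ we thus have
\[
 (q-p)\,h\,(i^*\xi+s^*\iota)=\pm(q-p)\,g\Bigl(\frac\xi{s^*}+\frac\iota{i^*}\Bigr)\le-\frac{g\,v_s}{C}+Cg\,(\psi_s+\psi_i).
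\]
Inserting these estimates in \eqref{Jexp} and using \eqref{concest}, we arrive at
\[
 0\le C\eps\|g\|_1-\E/C+C\delta\,\E .
\]
We now fix $\delta$ so small that the last term is absorbed, and then fix $R$. We obtain
$\|g\|_1^2\le\E\le C\eps\|g\|_1$, whence $|E_\pm|\le C\|g\|_1\le C\eps$.
A finite number of such cylinders, independent of $\eps$, covers $\Omega\times(0,T')$, and \eqref{struct} follows.
In particular $\{\Psi=0\}$ is a null set, so $u_i^*=\beta_i\one_{\{\Psi<0\}}$ a.e.

\step{The perimeter}
Each of $s^*,i^*,p,q$ is a bounded solution of a scalar equation with a bounded right-hand side.
If the diffusion coefficients are $C^1$, a cut-off in time and the parabolic $L^p$ estimates for the Neumann problem (see \cite[Ch.~IV]{LSU})
show that these functions are continuous and have bounded spatial gradients on $\Omega\times(\tau,T-\tau)$.
The same is then true of $\Psi$, so $\{\Psi>0\}$ is open.
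The functions $\chi_\eps:=\min\{\Psi^+/\eps,1\}$ converge pointwise to $\one_{\{\Psi>0\}}$, and by \eqref{struct}
\[
 \int_\tau^{T-\tau}\!\!\iO|\nabla\chi_\eps|\le\frac C\eps\,\bigl|\{0<\Psi<\eps\}\cap\{t<T-\tau\}\bigr|\le C .
\]
The lower semicontinuity of the total variation and the Fatou lemma give \eqref{per}.
This completes the proof of Theorem~\ref{switch}.\qed

\end{document}
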